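\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Se}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cd}[1]{\langle #1\rangle}

\begin{document}

\begin{abstract}
Approximate opacity asks that every secret behavior of a control system can be imitated by a non-secret one, up to an output error $\delta$. We call the infimum of the feasible errors the opacity level. We determine exactly which numbers are opacity levels of stable discrete-time linear systems with rational matrices whose state, secret and input sets are finite unions of rational boxes. For initial-state opacity, they are the nonnegative reals computable to accuracy $\varepsilon$ in space polynomial in $1/\varepsilon$, and systems with $A^2=0$ already attain all of them. For current-state and infinite-step opacity, the finite levels are the nonnegative lower semicomputable reals, and nine state variables suffice. It follows that, for this class, verifying initial-state opacity with a margin given in binary is EXPSPACE-complete, while no algorithm approximates the other two levels. Our constructions use non-convex input sets.
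\end{abstract}

\title{On the Opacity Levels of Stable Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Motivations}
An intruder who measures a physical signal cannot separate outputs that are very close. Yin and Zamani \cite{YZ19} captured this by \emph{$\delta$-approximate opacity}: each secret run must have a non-secret companion whose outputs stay within distance $\delta$. They also gave a verification method for incrementally stable control systems. One replaces the system by a grid of precision $\varepsilon$ and explores an estimator whose states contain sets of grid points.

In dimension $n$, the grid has about $\varepsilon^{-n}$ points, and the estimator can be exponentially larger. One may hope that this second exponential is an artifact of the method. A stable system forgets its past, so a short horizon might suffice. A linear system has much more structure than an arbitrary automaton on $\varepsilon^{-n}$ states, so its best $\delta$ might be given by a formula or a small certificate. This leads to a question that does not refer to any method: \emph{what kind of number is the best $\delta$ of a stable system?}

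\subsection{Our Contributions}
We call this number the \emph{opacity level}, and we answer the question for all three notions of opacity in \cite{YZ19}. As in that paper, inputs are hidden from the intruder, every state is initial, and the state, secret and input sets are finite unions of boxes. For stable linear systems with rational data we prove the following.

\begin{itemize}
\item The initial-state opacity levels are exactly the nonnegative reals computable to accuracy $\varepsilon$ in space polynomial in $1/\varepsilon$ (Theorem~\ref{thm:init}). Exponentially incrementally stable nonlinear systems, with Lipschitz maps computable in polynomial space, give no further values.
\item The finite current-state opacity levels are exactly the nonnegative lower semicomputable reals. The same holds for infinite-step opacity (Theorem~\ref{thm:cur}).
\end{itemize}

The first result shows that abstraction followed by estimation is optimal in space, up to a constant factor in the exponent. Space $O(\varepsilon^{-2n})$ suffices, and there are \emph{fixed} linear systems for which every algorithm needs space $\varepsilon^{-\Omega(n)}$. These systems forget their state in two steps, yet their finite-horizon levels converge only like a negative power of $\log T$, where $T$ is the horizon. Verification with a margin given in binary is EXPSPACE-complete, even for fixed matrices.

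The second result shows that a stable linear system can have an uncomputable current-state opacity level. Thus initial-state and current-state opacity, which are polynomially equivalent for finite automata \cite{WL13,BM21}, lie on opposite sides of computability for stable linear systems.

Both constructions use input sets that are not convex, and we claim no lower bound for a single input box. The second one also uses a secret set that touches its complement.

\subsection{Related Works}
The closest work is \cite{YZ19}, published in revised form as \cite{YZL21}. Our upper bound for initial-state opacity is a quantitative version of its method. Later approaches include compositional abstractions \cite{LZ20} and barrier certificates \cite{LZ21}; see the survey \cite{LTYZ22}. Other formulations of opacity for linear systems appear in \cite{RCM19,JK22}. For finite automata, opacity is PSPACE-complete \cite{CDM12}, and conditional time lower bounds are known \cite{BMO23}. Those bounds concern growing automata. They do not limit how fast the level of one fixed control system can be approximated.

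The model for our statements is the theorem of Hochman and Meyerovitch \cite{HM10}, which characterizes the entropies of multidimensional shifts of finite type by a computability property. Perturbed dynamics were related to space-bounded computation in \cite{AB01,BB23}. Reachability for linear systems is undecidable when the input set is a finite union of affine subspaces \cite{FOPSW19}; that construction has unbounded inputs and is not asymptotically stable. Comparison of discounted-sum automata is undecidable when the discount factor depends on the transition \cite{BH23}, whereas our state matrix is constant.

We borrow four classical devices. These are the detection of an error in a claimed computation \cite{MS72}, the encoding of a stack by a real number \cite{SS95}, the switching of linear constraints by large slack ranges \cite{BM99}, and the use of position doubling to obtain undecidability \cite{ER66}.

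The main difficulty is that the tolerance $\delta$ perturbs any computation simulated through the outputs. To realize a prescribed level $\alpha$, this perturbation must tend to zero as the computation proceeds, although $\alpha$ is not among the rational data. We let the secret run supply a real signal that uses up almost all of the tolerance. The non-secret run may challenge this signal, using the digits of $\alpha$ computed so far.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:lev} defines opacity levels and gives the upper bounds. Section~\ref{sec:aut} translates an auxiliary class of automata into linear systems. Sections~\ref{sec:init} and~\ref{sec:cur} prove the two characterizations, and Section~\ref{sec:con} concludes. Two proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm and its induced matrix norm. A \emph{box} is a product of compact intervals with positive lengths and rational endpoints.

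For an integer $c\ge1$, let $\cR_c$ be the set of reals $\alpha\geq 0$ for which some deterministic Turing machine, given $\varepsilon=2^{-k}$, outputs a rational within $\varepsilon$ of $\alpha$ in space $O(\varepsilon^{-c})$. A real is \emph{lower semicomputable} if it is the supremum of a computable sequence of rationals. Such a real need not be computable.

\subsection{System Model}
A control system $\Sigma=(\X,\Se,\U,f,h)$ has a state set $\X\subset\R^n$, a secret set $\Se\subsetneq\X$, an input set $\U$, a transition map $f:\X\times\U\to\X$ and a vector-valued output map $h$ on $\X$. Throughout, $\X$, $\Se$ and $\U$ are nonempty finite unions of boxes.

A \emph{run} of length $T\geq0$ is a sequence $x_0,\dots,x_T$ with $x_0\in\X$ and $x_t=f(x_{t-1},u_t)$ for some $u_t\in\U$. Two runs of the same length are \emph{$\delta$-close} if $\|h(x_t)-h(x'_t)\|\le\delta$ for all $t$.

\begin{definition}\label{def:sys}
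System $\Sigma$ is \emph{admissible} if
\begin{itemize}
\item $f$ and $h$ are Lipschitz, and can be evaluated at rational points to accuracy $2^{-k}$ in space polynomial in $k$ and the length of the argument;
\item there are $M\geq1$ and $\lambda\in(0,1)$ such that any two runs with the same inputs satisfy $\|x_t-x_t'\|\le M\lambda^t\|x_0-x_0'\|$.
\end{itemize}
It is a \emph{stable linear system} if $f(x,u)=Ax+Bu$ and $h(x)=Cx$, where $A,B,C$ are rational and $A$ has spectral radius less than one.
\end{definition}

Every stable linear system is admissible.

\section{Approximate Opacity and Opacity Levels}\label{sec:lev}

\subsection{Opacity Levels}
The following notions are from \cite{YZ19}.

\begin{definition}
For $\delta\ge0$, system $\Sigma$ is
\begin{itemize}
\item \emph{$\delta$-approximate initial-state opaque} if every run starting in $\Se$ is $\delta$-close to a run starting outside $\Se$;
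\item \emph{$\delta$-approximate current-state opaque} if every run ending in $\Se$ is $\delta$-close to a run ending outside $\Se$;
\item \emph{$\delta$-approximate infinite-step opaque} if, for every $k$, every run with $x_k\in\Se$ is $\delta$-close to a run with $x'_k\notin\Se$.
\end{itemize}
\end{definition}

We call the second run a \emph{decoy}. The \emph{opacity levels} $\delta_I(\Sigma)$, $\delta_C(\Sigma)$ and $\delta_{IF}(\Sigma)$ are the infima of the $\delta$ for which the respective property holds. The level $\delta_I^T(\Sigma)$ is defined like $\delta_I(\Sigma)$, using only runs of length at most $T$.

The level $\delta_I$ of an admissible system is finite, while $\delta_C\le\delta_{IF}$ may be infinite. For a linear system, multiplying $\X,\Se,\U$ by a positive rational multiplies all levels by that number. Hence, to realize a positive number $\alpha$ as a level, we may assume $\alpha\in[1/2,1)$.

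\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
Let $\Sigma$ be admissible with state dimension $n$. Then $\delta_I(\Sigma)\in\cR_{2n}$ and $\delta_I(\Sigma)-\delta_I^T(\Sigma)=O((\log T)^{-1/n})$.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{proposition}\label{prop:lsc}
For a stable linear system, $\delta_C$ and $\delta_{IF}$ are lower semicomputable whenever they are finite.
\end{proposition}
\begin{proof}
Fix $T$ and a rational $\delta\geq0$. The existence of a run of length $T$ without a required decoy is a first-order sentence of linear real arithmetic, so it is decidable. We can therefore enumerate the rational $\delta$ for which opacity fails. The level is the supremum of these numbers and zero.
\end{proof}

\section{From Cost Automata to Linear Systems}\label{sec:aut}

We first introduce a model in which the secret run and the decoy have separate roles.

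\begin{definition}
A \emph{cost automaton} has a finite state set $Q$, an initial state $q_0$, a finite alphabet $\Lambda$, a number $D$ of registers, and finitely many edges $(p,a,q,G)$ with $p,q\in Q$ and $a\in\Lambda$. Here $G$ is a finite, possibly empty, set of \emph{cost terms}
\[
g(r,z,z')=\sigma r+\ell z+\ell'z'+\kappa,\qquad r\in\R,\quad z,z'\in\R^D,
\]
with rational coefficients. The coefficient $\sigma\in\{-1,0,1\}$ is the same for all terms of one edge. The \emph{shape} of $g$ is $(\sigma,\ell,\ell')$.

A \emph{query} is a sequence $(a_1,r_1),\dots,(a_T,r_T)$ in $\Lambda\times[0,1]$. A \emph{response} is a path from $q_0$ with letters $a_1,\dots,a_T$, together with vectors $z_0=0,z_1,\dots,z_T\in\R^D$. Its \emph{cost} is the maximum of zero and all values $g(r_t,z_{t-1},z_t)$, where $g$ is a term of the $t$-th edge. The response is \emph{bounded} if all $z_t$ lie in $[0,3]^D$.
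\end{definition}

\begin{example}
Take one state, one letter and a rational $\alpha\in[0,1]$. Use two loops, with cost terms $r$ and $2\alpha-r$. A response can pay $r_t$ when $r_t\le\alpha$ and take the second loop otherwise. The worst query has $r_t=\alpha$ and forces cost $\alpha$. In Section~\ref{sec:init}, the constant in the second loop is replaced by a computed approximation.
\end{example}

\begin{proposition}\label{prop:real}
Let $I$ be a finite set of shapes. There are rational matrices $A,B,C$, with $A^2=0$ and state dimension $2(|I|+3)$, with the following property. From any cost automaton whose shapes lie in $I$, one can construct in polynomial time a stable linear system $\Sigma$ with these matrices such that, for $0\le\delta<1$:
\begin{enumerate}[(i)]
\item if every query of length less than $T$ has a bounded response of cost at most $\delta$, then every run from $\Se$ of length at most $T$ is $\delta$-close to a run starting outside $\Se$;
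\item if some query has no response of cost at most $\delta$, then $\Sigma$ is not $\delta$-approximate initial-state opaque.
\end{enumerate}
\end{proposition}
\begin{proof}
The construction and its proof are given in the Appendix.
\end{proof}

\section{Levels of Initial-State Opacity}\label{sec:init}

\subsection{The Characterization}

\begin{theorem}\label{thm:init}
For a real $\alpha\ge0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\alpha=\delta_I(\Sigma)$ for an admissible system $\Sigma$;
\item $\alpha=\delta_I(\Sigma)$ for a stable linear system $\Sigma$ with $A^2=0$;
\item $\alpha\in\cR_c$ for some $c$.
\end{enumerate}
Moreover, for positive $\alpha\in\cR_c$, the system in (ii) can be chosen so that its matrices depend only on $c$, its state dimension is at most $1200c$, and for some $\gamma>0$,
\begin{equation}\label{eq:slow}
\delta_I(\Sigma)-\delta_I^T(\Sigma)\ge\gamma(\log T)^{-1/c}\qquad\text{for all }T\ge2.
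\end{equation}
\end{theorem}

Clearly (ii) implies (i), and (i) implies (iii) by Proposition~\ref{prop:upper}. The level zero is obtained with $C=0$. For the rest, fix $\alpha\in\cR_c\cap[1/2,1)$. We build a cost automaton whose worst-case cost is $\alpha$.

\subsection{Construction of the Automaton}

\subsubsection*{Digits}
The algorithm for $\alpha$ yields integers $k_j$ with $|16^j\alpha-k_j|\le1$, in space $O(16^{cj})$. Put $\alpha_0=0$ and, for $j\ge1$,
\[
\alpha_j=(k_j-2)16^{-j},\qquad d_j=16^j(\alpha_j-\alpha_{j-1}).
\]
Then
\begin{equation}\label{eq:digits}
16^{-j}\le\alpha-\alpha_j\le3\cdot16^{-j},\qquad d_j\in\{0,\dots,47\},\qquad \alpha_j=\sum_{i=1}^jd_i16^{-i}.
\end{equation}

Let $N_j=16^{cj}$. There is a deterministic one-tape machine $\cM$ that behaves as follows for every $j\ge3$. It starts at the left end of a blank tape of $N_j$ cells, whose two end cells are marked. It never leaves this tape, runs for at least $2^{N_j-2}$ steps, and halts on the right end cell in a state that names $d_{j+1}$. Indeed, $\cM$ can first count in binary, then recover $j$ from the tape length, and then compute $k_j$ and $k_{j+1}$. A large tape alphabet absorbs the constant in the space bound.

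Write configurations as words of length $N_j$ over an alphabet $\Lambda$, attaching the machine state to the scanned cell. Let $W_j=w_1w_2\cdots$ be the concatenation of the configurations of this computation. There is a map $F$, independent of $j$, such that
\[
w_{m+N_j}=F(w_{m-1},w_m,w_{m+1})
\]
whenever the left side exists. It ignores its first argument when $w_m$ is a left end cell, and its third when $w_m$ is a right end cell. A halting state occurs only in the last letter of $W_j$. Put $W=W_3W_4\cdots$.

\subsubsection*{A checker for $W$}
The checker has a finite control and reads one letter per \emph{round}. While it reads $W_j$, its own tape has $j$ cells. Cell $i$ holds $d_i$ and $4c$ bits of each of two counters. Thus a cell has $8c+6$ bits, and the counters work modulo $N_j$. The control remembers the last three letters and performs two checks.
\begin{itemize}
\item Using the first counter, it compares the first $N_j$ letters with the initial configuration.
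\item After reading a letter $w_{m+1}$, $m\geq1$, it may store the prediction $F(w_{m-1},w_m,w_{m+1})$, provided none is pending. It then uses the second counter to compare the prediction with the letter read $N_j-1$ rounds later.
\end{itemize}
If a comparison fails, the checker moves at once to a \emph{sink}. Otherwise, on reading a halting letter, it clears the counters and any prediction, appends a cell with the named digit, and starts the checks afresh. On $W$, no execution reaches the sink. On any other sequence, some execution reaches it on reading the first wrong letter.

The tape is kept on two stacks $\mathsf L$ and $\mathsf R$. Step~1 loads $\mathsf L$ with three cells, holding $d_1,d_2,d_3$ and zero counters, with cell~1 on top. A round that starts with $j$ cells has four parts.
\begin{enumerate}
\item The \emph{forward pass} takes $j$ steps, each moving one cell from $\mathsf L$ to $\mathsf R$. Its first step reads the letter. The pass updates the counters and records whether each new value is $0$ or $N_j-1$.
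\item The \emph{turn} is one step. It tests that $\mathsf L$ is empty and pushes the new cell, if there is one, on $\mathsf R$.
\item The \emph{backward pass} moves the cells back to $\mathsf L$, one per step.
\item The \emph{closing step} tests that $\mathsf R$ is empty.
\end{enumerate}
The round lasts $2j+2$ or $2j+3$ steps. Letters offered at other steps than the first step of a round are ignored.

The rounds that occur when $W$ is read are called \emph{scheduled}. The first one occupies steps $2,\dots,9$. Let $j(t)$ be the number of cells at the start of the scheduled round containing step $t$, with $j(1)=3$. Then $j(t)$ is nondecreasing and tends to infinity.

\subsubsection*{Challenges}
Instead of starting a round, the checker may start a \emph{challenge}. A challenge ignores all letters and appends no cell. Its forward pass may idle for up to four steps before each move. After the turn, its backward pass pops and discards cells $j,\dots,1$. On popping a digit $d$, it updates a real register by $v\leftarrow(v+d)/16$. The closing step keeps $v$, and all steps before this backward pass set $v$ to zero. Thus $v=\alpha_j$ after the closing step.

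One further step, the \emph{exit}, leads to the sink. By choosing the idle steps, the exit can be placed at any of the steps $2j+3,\dots,6j+3$ of the challenge, and at no other.

\subsubsection*{Registers and costs}
We split each stack into $8c+6$ binary stacks. As in \cite{SS95}, a binary stack $b_1\cdots b_m$, with $b_1$ on top, has the code $\sum_i(2b_i+1)4^{-i}$. The code lies in
\begin{equation}\label{eq:tests}
\{0\},\qquad[1/4,1/2],\qquad[3/4,1]
\end{equation}
when the stack is empty, has top bit $0$, or has top bit $1$, respectively. Each binary stack gets one register. Together with $v$, this gives $D=16c+13$ registers.

Pushing $b$ updates a register $\zeta$ to $(\zeta+2b+1)/4$. Popping $b$ tests the corresponding interval in \eqref{eq:tests} and updates $\zeta$ to $4\zeta-(2b+1)$. An emptiness test checks $\zeta=0$ and assigns the constant zero. Step~1 assigns constants, and all other stack registers are kept unchanged.

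The states of the automaton are the control states, extended by a step count that stops at ten. Each possible step, with the cell it claims to pop, is an edge. Failed comparisons have no cost terms, and neither do the loops at the sink, which exist for all letters. The exit has the single term
\[
2v-r.
\]
All other steps are \emph{working steps}. Write the tests and the updates of all registers in such a step as affine inequalities $\varphi(z,z')\le0$. An update $\zeta'=\psi(\zeta)$ contributes both $\pm(\zeta'-\psi(\zeta))$. A test $\zeta\in[a,b]$ contributes $a-\zeta$ and $\zeta-b$. The cost terms are
\begin{equation}\label{eq:cost}
\alpha_3+2^{20}\varphi\quad\text{at steps }t\le9,\qquad\qquad r+2^{20}\varphi\quad\text{at steps }t\ge10.
\end{equation}
Exact execution therefore costs $\alpha_3$ or $r$, respectively, and no execution costs less.

A stack register contributes five linear forms, each with two signs and two values of $\sigma$. Register $v$ contributes thirteen shapes, including the exit. So all shapes lie in a set $I$ that depends only on $c$, with $|I|\le20D$.

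\subsection{Analysis of the Automaton}

\begin{lemma}\label{lem:complete}
Every query of length $T\geq1$ has a bounded response of cost at most $\alpha_{j(T)}$.
\end{lemma}
\begin{proof}
We execute all steps exactly. Stack codes lie in $[0,1]$. The nonzero values of $v$ have the form $16^m(\alpha_j-\alpha_m)$ with $0\le m<j$, so they lie in $[0,3]$ by \eqref{eq:digits}. In the sink we set all registers to zero.

Let $t_1$ be the first step at which a scheduled round begins with a letter different from the corresponding letter of $W$. Let $t_2$ be the first $t\ge10$ with $r_t>\alpha_{j(T)}$. Each is infinite if no such step exists.

Suppose $t_1\le t_2$. We use ordinary rounds and, if $t_1$ is finite, choose the execution that reaches the sink at $t_1$. Every working step costs at most $\alpha_{j(T)}$.

Suppose $t_2<t_1$. Since $t_2\geq10$, it lies in a scheduled round $i+1$ with $i\ge1$. Let round $i$ start with $j$ cells. Counted from the start of round $i$, step $t_2$ has a number between $2j+3$ and $(2j+3)+(2j+5)\le6j+3$. We may therefore replace round $i$ by a challenge that exits at $t_2$. All letters read earlier were correct, so $v=\alpha_j$ at the exit. The working steps cost at most $\alpha_{j(T)}$, and the exit term is $2\alpha_j-r_{t_2}<\alpha_{j(T)}$.
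\end{proof}

\begin{lemma}\label{lem:sound}
For every $\delta\in[0,\alpha)$, some query has no response of cost at most $\delta$.
\end{lemma}
\begin{proof}
Put $\rho_j=\alpha-2^{11}16^{-j}$, which lies in $[0,1]$ for $j\ge3$. Choose $T\ge10$ with $\rho_{j(T)}>\delta$. Consider the query of length $T$ that offers the letters of $W$ at the starts of the scheduled rounds and has $r_t=\rho_{j(t)}$.

Suppose a response has cost at most $\delta$. Since $\alpha_3\ge\rho_3$, formula \eqref{eq:cost} shows that every test and update in a working step $t$ has error at most $\nu_{j(t)}$, where
\[
\nu_j=2^{-20}(\alpha-\rho_j)=2^{-9}16^{-j}.
\]

\emph{The stack tests are truthful.} We claim that each test made by the response is true of the stacks obtained by executing its earlier steps symbolically. Assume this before step $t$, and let $t$ belong to a round or challenge that started with $j$ cells. All earlier rounds are then the scheduled ones.

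A register tested at $t$ was last assigned a constant at step~1, or at the turn or closing step of the preceding round. Including that assignment, it has undergone at most $6j+3\le7j$ updates. Each had error at most $\nu_{j-1}$. At most $j+1$ of them were pops, which multiply earlier errors by four, and no other update enlarges earlier errors. So the register differs from the exact code by at most
\[
7j\cdot4^{j+1}\nu_{j-1}=\tfrac78\,j\,4^{-j}<\tfrac1{16}.
\]
The exact code is thus within $1/16+\nu_j<1/4$ of the tested set. The sets in \eqref{eq:tests} are at least $1/4$ apart, so the test is true. This proves the claim.

The response therefore follows an execution of the checker on $W$. In particular, no comparison fails.

\emph{No challenge can exit.} Consider a challenge that starts with $j$ cells. It pops the correct digits. The errors in $v$ are divided by $16$ at each step of the backward pass, so at the exit
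\[
v\ge\alpha_j-3\nu_j\ge\alpha-4\cdot16^{-j}.
\]
The challenge lasts at most $6j+3<3(2j+2)$ steps, so its exit step $t$ has $j(t)\le j+2$. The exit would cost
\[
2v-r_t\ge2\alpha-8\cdot16^{-j}-\rho_{j+2}=\alpha>\delta.
\]

Hence the response never reaches the sink. Step $T$ is then a working step, and it costs at least $r_T>\delta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Apply Proposition~\ref{prop:real} to the automaton. The matrices depend only on $c$, and the state dimension is at most $2(20D+3)=640c+526\le1200c$. By Lemma~\ref{lem:complete}, the system is $\alpha$-approximate initial-state opaque. By Lemma~\ref{lem:sound}, it is not opaque for any smaller tolerance. Thus $\delta_I(\Sigma)=\alpha$.

Lemma~\ref{lem:complete} also gives $\delta_I^T(\Sigma)\le\alpha_{j(T)}\le\alpha-16^{-j(T)}$. If $j(T)>3$, then all of $W_{j(T)-1}$ is read before step $T$. By the running time of $\cM$, this forces $16^{c(j(T)-1)}\le\log_2T+2$. Inequality \eqref{eq:slow} follows.
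\end{proof}

\subsection{Consequences for Verification}
Numbers such as $\pi$ and $e$ are thus initial-state opacity levels of rational linear systems with $A^2=0$. By \eqref{eq:slow}, refuting opacity at distance $\varepsilon$ below the level can require a run of length $\exp(\Omega(\varepsilon^{-c}))$. The next two results apply to all algorithms.

\begin{corollary}\label{cor:space}
For every integer $c\geq1$, there is a stable linear system with $A^2=0$ and state dimension at most $1200(c+1)$ whose level $\delta_I$ cannot be computed to accuracy $\varepsilon$ in space $O(\varepsilon^{-c})$.
\end{corollary}
\begin{proof}
The diagonal argument of the space hierarchy theorem \cite{SHL65}, with $k$ read as a padded machine code, gives a set $L$ of positive integers for which $k\in L$ is decidable in space $O(4^{(c+1)k})$ but not in space $O(4^{ck})$. Then $\alpha=\frac12+\sum_{k\in L}4^{-k}$ lies in $\cR_{c+1}$. An approximation within $4^{-k-1}$ determines whether $k\in L$, so $\alpha\notin\cR_c$. Apply Theorem~\ref{thm:init}.
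\end{proof}

\begin{corollary}\label{cor:exp}
There are fixed rational matrices $A,B,C$ with $A^2=0$ for which the following promise problem is EXPSPACE-complete. Given the sets $\X,\Se,\U$ of a system and rationals $\delta,\varepsilon>0$, all in binary, distinguish a $\delta$-approximate initial-state opaque system from one that is not $(\delta+\varepsilon)$-approximate initial-state opaque.
\end{corollary}
\begin{proof}
For membership, use the algorithm of Proposition~\ref{prop:upper}. Its constant $K$ depends only on the matrices, and its grid has exponentially many points in the size of the instance.

For hardness, take $c=1$. By padding, there is an EXPSPACE-complete language $L$ decidable in space $O(2^m)$ on words of length $m$. For a word $w$ of length $m\ge4$, let $\alpha=1/2$ if $w\in L$, and $\alpha=1/2+16^{-m}$ otherwise. Choose $k_j=16^j/2$ for $j<m$ and $k_j=16^j\alpha$ for $j\ge m$. Machine $\cM$ stores $w$ in its control. It needs to decide $w\in L$ only when $j+1\ge m$, and then its tape is long enough.

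The description of $\cM$ is computable from $w$ in polynomial time. So is the cost automaton, whose control stores a bounded number of letters and bits. Take the resulting system, with $\delta=1/2$ and $\varepsilon=16^{-m}/2$.
\end{proof}

\begin{remark}
Consider any sound kind of certificate that can be checked in time exponential in the size of the instance. This allows time polynomial in $1/\varepsilon$. If every $\delta$-opaque instance of Corollary~\ref{cor:exp} had such a certificate of $(\delta+\varepsilon)$-opacity, then guessing it would give $\mathrm{NEXPTIME}=\mathrm{EXPSPACE}$.
\end{remark}

\section{Levels of Current-State and Infinite-Step Opacity}\label{sec:cur}

The last state of a run can retain an exponentially small record of all earlier inputs. Membership in the secret set tests this record exactly, whatever the tolerance on the outputs.

\begin{theorem}\label{thm:cur}
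For a real $\alpha\ge0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\alpha=\delta_C(\Sigma)$ for a stable linear system $\Sigma$;
\item $\alpha=\delta_{IF}(\Sigma)$ for a stable linear system $\Sigma$;
\item $\alpha$ is lower semicomputable.
\end{enumerate}
In this case, one system with nine state variables, two outputs and $\|A\|\le1/2$ satisfies both (i) and (ii).
\end{theorem}

By Proposition~\ref{prop:lsc}, it remains to construct the system. For $\alpha=0$, take zero matrices and a state set in which the origin is non-secret. Now fix a lower semicomputable $\alpha\in[1/2,1)$.

\subsection{Encoding Computations by Two Decay Rates}
Choose a deterministic one-tape Turing machine that accepts exactly the bit strings $w_1\cdots w_k$ with $\sum_iw_i2^{-i}<\alpha$. Write its configurations as words of positive integers, in which the first cell, and only that cell, is marked. An initial configuration consists of the marked cell, the input bits, and any number of blanks.

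Consider words $(a_1,b_1)\cdots(a_T,b_T)$ whose entries are configuration symbols or zero. Such a word is \emph{well formed} if deleting its letters $(0,0)$ leaves a sequence of two-track blocks
\begin{equation}\label{eq:blocks}
(\mathbf 0,C_0)\,(D_0,C_1)\cdots(D_{m-1},C_m)\,(D_m,\mathbf 0)
\end{equation}
with the following properties. Configuration $C_0$ is initial, each $C_{i+1}$ is the successor of $D_i$ and has the same length, and $D_m$ is accepting. Here $\mathbf 0$ is a track of zeros. In addition, no deleted letter may lie inside the first block.

Blocks are delimited by the marks, and the successor relation is local. Hence well-formed words form a regular language. The \emph{value} of a well-formed word is $\sum_iw_i2^{-i}$, where $w$ is the input in $C_0$.

Fix a nondeterministic finite automaton for the \emph{reversals} of the well-formed words. Number its states by nonnegative integers, so that $0$ is the only initial state and $1$ is the only final state. Let $\beta\ge4$ be an integer larger than all states and configuration symbols, and put $\lambda=1/\beta$. A word is \emph{balanced} if
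\[
\sum_sa_s\lambda^s=\sum_sb_s\lambda^{2s}.
\]

\begin{lemma}\label{lem:bal}
The values of the well-formed balanced words are less than $\alpha$ and have supremum $\alpha$.
\end{lemma}
\begin{proof}
Extend both tracks by zeros. Finite expansions in base $\beta$ are unique, so a word is balanced exactly when $a_{2s}=b_s$ and $a_{2s-1}=0$ for all $s\geq1$. The nonzero entries of the two tracks then form the same sequence. In \eqref{eq:blocks}, the marks force $D_i=C_i$ for every $i$. So the input is accepted, and the value is less than $\alpha$.

Conversely, take an accepting computation $C_0,\dots,C_m$ on $N$ cells, and put $D_i=C_i$. For $0\le i\le m+1$ and $0\le p<N$, place letter $p$ of block $i$ of \eqref{eq:blocks} at position $2^i(N+p)$. Fill the other positions with $(0,0)$. The result is well formed and balanced. Thus every dyadic rational in $[0,\alpha)$ is a value.
\end{proof}

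An edge $e$ of the finite automaton has a source $\mathrm{src}(e)$, a target $\mathrm{tgt}(e)$ and a letter $(a(e),b(e))$. For any sequence of edges $e_1,\dots,e_T$ with $T\geq1$, run the following recursions from zero:
\begin{equation}\label{eq:rec}
\begin{aligned}
\theta^+&=\lambda\theta+(\lambda-\lambda^2)\chi+\lambda a(e)-\lambda^2b(e),\\
\chi^+&=\lambda^2\chi+\lambda^2b(e),\\
\omega^+&=\lambda\omega+\mathrm{tgt}(e)-\lambda\,\mathrm{src}(e).
\end{aligned}
\end{equation}
Let $(a_s,b_s)$ be the letter of $e_{T-s+1}$. Since $(\theta+\chi)^+=\lambda(\theta+\chi+a(e))$, we have $\theta_T=\sum_sa_s\lambda^s-\sum_sb_s\lambda^{2s}$. With the convention $\mathrm{tgt}(e_0)=0$, we also have
\[
\omega_T-1=\mathrm{tgt}(e_T)-1+\sum_{t=1}^T\lambda^{T-t+1}\bigl(\mathrm{tgt}(e_{t-1})-\mathrm{src}(e_t)\bigr).
\]
The coefficients are integers of absolute value less than $\beta$. Such a polynomial vanishes at $1/\beta$ only if it is zero, because otherwise $\beta$ would divide its leading coefficient.

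Call the sequence \emph{valid} if $\theta_T=0$ and $\omega_T=1$. We have shown that this holds exactly when the sequence is an accepting path whose reversed word is balanced. Its value is the value of that word.

Call $e$ \emph{marked} if $a(e)=0$ and $b(e)$ is a marked symbol. Put $w(e)=1$ if $a(e)=0$ and $b(e)$ is the input bit $1$, and $w(e)=0$ otherwise. A valid sequence has exactly one marked edge, say at time $t^*$, and it reads the input bit $w_i$ at time $t^*-i$. If its value is $\mu$, then
\begin{equation}\label{eq:value}
\sum_{t=1}^T2^{-(T-t)}w(e_t)=2^{-(T-t^*)}\mu.
\end{equation}

\subsection{Construction of the System}
Write \eqref{eq:rec} as $\xi^+=A_0\xi+g(e)$, where $\xi=(\theta,\chi,\omega)$. The matrix $A_0$ is nonnegative, has positive diagonal, and satisfies $\|A_0\|\le1/2$.

The state is $(y_1,y_2,\xi,\bar\xi,\pi)\in\R^9$, with $\bar\xi=(\bar\theta,\bar\chi,\bar\omega)$, and the output is $(y_1,y_2)$. We call the other seven coordinates \emph{hidden}. The input is $(l,p,v,\bar v)\in\R\times\R\times\R^3\times\R^3$, and
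\[
y_1^+=l,\qquad y_2^+=p,\qquad\xi^+=A_0\xi+v,\qquad\bar\xi^+=A_0\bar\xi+\bar v,\qquad\pi^+=\pi/2+p.
\]
Number the edges by positive integers. The set $\U$ has one box for each edge $e$:
\begin{gather*}
l\in[4e,4e+1],\qquad v\in g(e)-[0,1]^3,\qquad\bar v\in-g(e)-[0,1]^3,\\
p\in[0,1]\ \text{ if $e$ is marked},\qquad p\in[-w(e)-\tfrac12,\,-w(e)]\ \text{ otherwise}.
\end{gather*}
Let $R=2\max_{u\in\U}\|u\|$. Put $\Omega=[-R,R]^9$ and $P=[R+2,R+3]^2\times[-1,0]^7$, and let $\X=\Omega\cup P$. Every transition from $\X$ ends in $\Omega$. The secret set is the box
\[
\Se=\{x\in\Omega:\ \theta\le0,\ \bar\theta\le0,\ \omega\le1,\ \bar\omega\le-1,\ \pi\le0\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:cur}]
\emph{Upper bound.} Take a run with $x_k\in\Se$, and let $e_1,\dots,e_k$ name the boxes of its first $k$ inputs. The decoy starts with the same output. Up to time $k$, it copies $l$ and uses $v=g(e_t)$ and $\bar v=-g(e_t)$. After time $k$, it copies all inputs. It remains to choose its hidden initial state and its inputs $p'_t$ for $t\le k$.

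If $x_0\in\Omega$, set all hidden coordinates to $1$ and copy $p$. The outputs agree. At time $k$, the decoy has $\xi+\bar\xi=2A_0^k(1,1,1)^{\top}$, so $\theta+\bar\theta>0$. It is therefore non-secret.

If $x_0\in P$, then $k\geq1$. Set all hidden coordinates to zero, so that $\xi$ follows \eqref{eq:rec} and $\bar\xi=-\xi$ up to time $k$. If $e_1,\dots,e_k$ is not valid, copy $p$. One of the first four inequalities defining $\Se$ then fails at time $k$.

If the sequence is valid with value $\mu$, use $p'_t=-w(e_t)$ at unmarked edges and $p'_{t^*}=\max\{p_{t^*},\alpha\}$ at the marked one. The output error is at most $\max\{1/2,\alpha\}=\alpha$. By \eqref{eq:value} and Lemma~\ref{lem:bal}, the decoy has $\pi\ge2^{-(k-t^*)}(\alpha-\mu)>0$ at time $k$. Hence $\delta_{IF}\le\alpha$.

\emph{Lower bound.} Let $0\le\delta<\alpha$, and choose a valid sequence $e_1,\dots,e_T$ of value $\mu>\delta$. Start in $P$ with zero hidden coordinates, and apply
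\[
l=4e_t,\qquad p=-w(e_t),\qquad v=g(e_t),\qquad\bar v=-g(e_t).
\]
This run ends in $\Se$. Since $\delta<1$, any $\delta$-close run starts in $P$ and uses the same boxes. Its hidden initial state and its inputs $v,\bar v$ are componentwise at most ours. As $A_0$ is nonnegative, so are its final vectors $\xi$ and $\bar\xi$.

Its input $p$ is at most $-w(e_t)$ at unmarked edges and at most $\delta$ at the marked one. By \eqref{eq:value}, it ends with $\pi\le2^{-(T-t^*)}(\delta-\mu)<0$. So it also ends in $\Se$. Therefore $\alpha\le\delta_C\le\delta_{IF}\le\alpha$.
\end{proof}

\begin{corollary}
Some stable linear system with nine state variables has an uncomputable level $\delta_C=\delta_{IF}$. Moreover, no algorithm approximates either level within $1/10$ for all stable linear systems with nine state variables and finite levels.
\end{corollary}
\begin{proof}
For the first claim, take an uncomputable lower semicomputable $\alpha>0$. For the second, associate with a Turing machine the number $\alpha=3/4$ if it halts, and $\alpha=1/2$ otherwise. The construction above is effective in the machine, so an approximation would decide halting.
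\end{proof}

\begin{remark}
Theorem~6.11 of \cite{YZ19}, whose proof is omitted there, states current-state opacity preserving relations in both directions between a system and its grid abstraction. Such relations would determine $\delta_C$ within $2\varepsilon$ for every $\varepsilon>0$. They therefore cannot hold in general when the secret set touches its complement. Later constructions, such as \cite{LZ20}, work with an inflated secret set.
\end{remark}

\section{Conclusion}\label{sec:con}
We determined the opacity levels of stable rational linear systems whose sets are finite unions of boxes. Initial-state levels are the nonnegative reals computable in space polynomial in $1/\varepsilon$. Finite current-state and infinite-step levels are the nonnegative lower semicomputable reals. Stability and linearity alone are therefore not enough to make opacity verification tractable.

Our results leave open the exact space exponent in dimension $n$, which they determine only up to a constant factor. They also do not characterize the levels attainable with convex input sets.

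\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{The grid.} Let $b$ be a common denominator of all box endpoints, and let $\eta=2^{-k}/b$ with $k\ge1$. Consider the grids of mesh $\eta$ in $\X$ and $\U$. Each of $\Se$, $\X\setminus\Se$ and $\U$ is a union of relatively open faces of the grid of mesh $1/b$. So every point of one of these sets is within $\eta$ of a grid point of the same set.

Let $\tilde f$ and $\tilde h$ be computed values of $f$ and $h$ at grid points, with error at most $\eta$. Define a finite system $S_\eta$ on the $N=O(\eta^{-n})$ grid states, with output map $\tilde h$. It has a transition from $x$ to $x'$ if $\|x'-\tilde f(x,u)\|\le2\eta$ for some grid input $u$.

\emph{Accuracy.} Let $(x_t)$ be a run with inputs $(u_t)$. Suppose that points $\hat x_t\in\X$ satisfy $\|\hat x_0-x_0\|\le\gamma$ and $\|\hat x_t-f(\hat x_{t-1},u_t)\|\le\gamma$. Compare the trajectories started from $\hat x_s$ at time $s$, for consecutive $s$. Definition~\ref{def:sys} and the triangle inequality give
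\begin{equation}\label{eq:tele}
\|\hat x_t-x_t\|\le M\gamma/(1-\lambda).
\end{equation}
For a run of $S_\eta$, this applies with $\gamma=3\eta$ and the run of $\Sigma$ that has the same initial state and inputs.

Conversely, take a run of $\Sigma$. Round $x_0$ to a grid point $\hat x_0$ with the same secret status, and round $u_t$ to $\hat u_t$. Let $\hat x_t$ be a grid state within $\eta$ of $f(\hat x_{t-1},\hat u_t)$. This is a run of $S_\eta$, and \eqref{eq:tele} applies with $\gamma=(1+L)\eta$, where $L$ is a Lipschitz constant of $f$.

Thus each run of either system has a counterpart in the other, with the same initial secret status and output error at most $K\eta$. The constant $K$ depends only on $M$, $\lambda$ and the Lipschitz constants. Consequently, the levels $\delta_I$ of the two systems differ by at most $2K\eta$. So do their levels $\delta_I^T$, for every $T$.

\emph{Space and horizon.} Fix $\delta$, and form a graph on pairs $(x,q)$ of a grid state and a set of grid states. In a starting pair, $x$ is secret and $q$ consists of the non-secret states whose outputs are within $\delta$ of $\tilde h(x)$. A transition from $x$ to $x'$ replaces $q$ by those successors of $q$ whose outputs are within $\delta$ of $\tilde h(x')$. Opacity of $S_\eta$ fails exactly when some pair $(x,\varnothing)$ is reachable.

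This is decidable in nondeterministic space $O(N)$, hence in deterministic space $O(N^2)$ by Savitch's theorem \cite{Sav70}. The level of $S_\eta$ is a distance between two grid outputs, so we can compute it in the same space. Taking $\eta$ proportional to $\varepsilon$ proves $\delta_I(\Sigma)\in\cR_{2n}$.

The graph has $N2^N$ vertices, so $\delta_I^T(S_\eta)=\delta_I(S_\eta)$ whenever $T\ge N2^N$. For large $T$, this holds with some $\eta=O((\log T)^{-1/n})$. Then $\delta_I(\Sigma)-\delta_I^T(\Sigma)\le4K\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
\emph{Dynamics.} Write a shape $i\in I$ as $(\sigma_i,\ell_i,\ell_i')$. The state is $(y,m)$, where both vectors are indexed by the disjoint union of $\{1,2,3\}$ and $I$. The output is $y$. The input is
\[
u=(u_{\rm lab},u_{\rm src},u_{\rm tgt},u_{\rm in},u_{\rm out},r,z,s)\in\R^6\times\R^D\times\R^I,
\]
and the dynamics are
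\begin{align*}
y_1^+&=m_1+u_{\rm lab},&m_1^+&=0,\\
y_2^+&=m_2+u_{\rm src},&m_2^+&=-u_{\rm tgt},\\
y_3^+&=m_3+u_{\rm in},&m_3^+&=-u_{\rm out},\\
y_i^+&=m_i+\ell'_iz-\sigma_ir+s_i,&m_i^+&=\ell_iz\qquad(i\in I).
\end{align*}
The matrices depend only on $I$, and $A^2=0$.

\emph{Input set.} Number the states of the automaton, and its letters, starting from $1$. The letter $0$ will signal the end of a query. For an edge $e$, let $I_e$ be the set of its shapes. For $i\in I_e$, let $\kappa_{e,i}$ be the largest constant among its terms of shape $i$. Put
\[
H=2+\max_{e,i}|\kappa_{e,i}|+3\max_i(\|\ell_i\|_1+\|\ell_i'\|_1),
\]
where an empty maximum is zero. Let $J_{e,i}=[\kappa_{e,i},\kappa_{e,i}+H]$ for $i\in I_e$, and $J_{e,i}=[-H,H]$ otherwise. Let $R_e=[-1,0]$ if $e$ has terms with $\sigma=1$, and $R_e=[0,1]$ otherwise.

Write $\cd k=[4k,4k+1]$. The set $\U$ is the union of the following boxes, where $e=(p,a,q,G)$ ranges over the edges in the third row, and $p$ over the states in the fourth.
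\[
\setlength{\arraycolsep}{3pt}
\begin{array}{l|cccccccc}
&u_{\rm lab}&u_{\rm src}&u_{\rm tgt}&u_{\rm in}&u_{\rm out}&r&z&s_i\\\hline
\mathsf Q_a,\ 0\le a\le|\Lambda|&\cd a&\cd0&\cd0&\cd0&\cd0&[0,1]&[0,1]^D&[0,1]\\
\mathsf G_a^\pm,\ 1\le a\le|\Lambda|&\cd a&\cd0&\cd0&[-5,5]&\cd{\pm1}&[0,1]&[0,1]^D&[0,1]\\
\mathsf E_e&\cd a&\cd p&\cd q&[-5,5]&\cd0&R_e&[0,4]^D&J_{e,i}\\
\mathsf F_p&\cd0&\cd p&\cd0&[-5,5]&\cd0&[0,1]&[0,1]^D&[-H,H]
\end{array}
\]
The boxes $\mathsf Q$ pose a query, the boxes $\mathsf E$ respond, and the boxes $\mathsf F$ finish a response. The boxes $\mathsf G$ provide decoys for runs that do not pose a complete query.

\emph{State and secret sets.} Let $k=|I|+3$, and let $\mathbf e_2,\mathbf e_3$ denote coordinate vectors. Consider the four disjoint boxes
\[
M_0=[0,1]^k,\qquad M_*=M_0-4q_0\mathbf e_2,\qquad M_\pm=M_0\mp4\mathbf e_3.
\]
Choose an integer $R$ that bounds $\|m\|$ on these boxes and $\|m^+\|$ on $\U$. Then choose an integer $R'$ that bounds $\|y^+\|$ for $\|m\|\le R$ and $u\in\U$. Put $\Omega=[-R',R']^k\times[-R,R]^k$ and $Y=[R'+2,R'+3]^k$, and set
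\[
\X=\Omega\cup\bigl(Y\times(M_0\cup M_*\cup M_+\cup M_-)\bigr),\qquad\Se=Y\times M_0.
\]
Every transition from $\X$ ends in $\Omega$. The construction takes polynomial time.

\emph{Proof of (i).} Take a run from $\Se$ of length at most $T$. We describe a decoy by its differences $\Delta$ from this run. Initial and input differences that are not mentioned are zero. Once $\Delta m=0$, the decoy copies the remaining inputs and produces the same outputs. Let $\tau$ be the first time at which the input lies outside $\bigcup_{a\ge1}\mathsf Q_a$.

Suppose first that $\tau$ does not exist, or that $u_\tau\notin\mathsf Q_0$. In the latter case, $u_\tau$ lies in a box whose range of $u_{\rm in}$ is $[-5,5]$. Choose a sign such that $u_{\rm in}\pm4\in[-5,5]$ at time $\tau$. In the former case, choose either sign.

Start with $\Delta m=\mp4\mathbf e_3$. Before $\tau$, use $\Delta u_{\rm in}=\Delta u_{\rm out}=\pm4$. These inputs lie in the boxes $\mathsf G_a^\pm$, keep $\Delta m$ unchanged, and give $\Delta y=0$. At time $\tau$, use only $\Delta u_{\rm in}=\pm4$. This gives $\Delta y=0$ and $\Delta m=0$.

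Now suppose $u_\tau\in\mathsf Q_0$. The earlier inputs define a query $(a_t,r_t)_{t<\tau}$. Take a bounded response of cost at most $\delta$, with registers $z_t$. Start with $\Delta m=-4q_0\mathbf e_2$. At time $t<\tau$, let the response use $e=(p,a_t,q,G)$, and put $w_i=\sigma_ir_t+\ell_iz_{t-1}+\ell_i'z_t$. Choose
\begin{gather*}
\Delta u_{\rm src}=4p,\qquad\Delta u_{\rm tgt}=4q,\qquad\Delta r=-r_t,\qquad\Delta z=z_t,\\
\Delta s_i=\max\{\kappa_{e,i},-w_i\}\ \text{ for }i\in I_e,\qquad\Delta s_i=-w_i\ \text{ for }i\in I\setminus I_e.
\end{gather*}
By the choice of $H$, this input lies in $\mathsf E_e$. For $i\in I_e$, it gives $\Delta y_i=\max\{w_i+\kappa_{e,i},0\}\in[0,\delta]$. All other output differences vanish.

At time $\tau$, let $p$ be the last state of the response. Use $\Delta u_{\rm src}=4p$ and $\Delta s_i=-\ell_iz_{\tau-1}$. This input lies in $\mathsf F_p$ and gives $\Delta y=0$ and $\Delta m=0$.

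\emph{Proof of (ii).} Let $(a_t,r_t)_{t\le T}$ be a query with no response of cost at most $\delta$. Start in $\Se$ with $m=0$. At time $t\le T$, apply the lower corner of $\mathsf Q_{a_t}$, with $r$ replaced by $r_t$. At time $T+1$, apply the lower corner of $\mathsf Q_0$. With $a_{T+1}=r_{T+1}=0$, the outputs at time $t\ge1$ are
\[
y_1=4a_t,\qquad y_2=y_3=0,\qquad y_i=-\sigma_ir_t.
\]
Suppose this run has a $\delta$-close decoy. Since $\delta<1$, the decoy starts with $y\in Y$, so its vector $m$ lies in $M_*$, $M_+$ or $M_-$. It always has $m_1\in[0,1]$, so the first output forces $u_{\rm lab}\in\cd{a_t}$. Likewise, if it has $m_2\in-4p+[-1,1]$ for an integer $p$, the second output forces its next input to have $u_{\rm src}\in\cd p$.

Suppose the decoy starts in $M_\pm$. Then $|m_2|\le1$ and $|m_3|\ge3$. The first inequality excludes the boxes $\mathsf E$ and $\mathsf F$. The second excludes the boxes $\mathsf Q$, which would give $|y_3|\ge2$. So the decoy uses a box $\mathsf G$, and both inequalities persist. This fails at time $T+1$, because no box $\mathsf G$ has letter $0$.

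Hence the decoy starts in $M_*$. By induction, its first $T$ inputs lie in boxes $\mathsf E_{e_1},\dots,\mathsf E_{e_T}$, where the edges form a path from $q_0$ with letters $a_1,\dots,a_T$. Let $r'_t$ and $z_t$ be the corresponding input components, and put $z_0=0$.

Fix $i\in I_{e_t}$. The choice of $R_{e_t}$ gives $-\sigma_ir'_t\ge0$, and the choice of $J_{e_t,i}$ gives $s_i\ge\kappa_{e_t,i}$. Before step $t$, the decoy has $m_i\ge\ell_iz_{t-1}$, with equality for $t>1$. Comparing output $i$ of the two runs yields
\[
\sigma_ir_t+\ell_iz_{t-1}+\ell'_iz_t+\kappa_{e_t,i}\le\delta.
\]
We have obtained a response of cost at most $\delta$, which is a contradiction.
\end{proof}

\end{document}
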